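\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LN}{\mathrm{LN}}

\title{A Short Proof of the Conditional No-Hair Theorem\\ for Transformers: Clearing the Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feed a transformer two different prompts, each followed by the same text, and its two hidden states draw together. Xiang's conditional no-hair theorem gives the rate: for a pre-LN softmax decoder of depth $L$ with non-degenerate activations and prompts of at most $P$ tokens, the distance after $t$ shared tokens is at most $C_LP(L+\ln t)^{L-1}/t$, with $C_L$ explicit. We give a proof that consists of one identity between weighted means and one geometric series. It never compares or differentiates attention distributions, and it carries a single number from each layer to the next. We obtain the same constant $C_L$, with $1+\ln t$ in place of $L+\ln t$. A few more lines extend the theorem to ALiBi and sliding-window attention, which the original statement excludes.
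\end{abstract}

\section{Introduction}
\label{sec:intro}

Two readers are handed the same long book, each with a different first page. Many chapters later, one expects them to be in nearly the same state of mind. \citet{xiang2026} proves this for transformers, and names the result after the no-hair property of black holes. If two prompts of at most $P$ tokens are followed by the same $t$ tokens, the hidden states after $L$ layers differ by $O\big(P(\ln t)^{L-1}/t\big)$.

How much argument does this need? The original proof studies attention distributions. It conditions each distribution on the shared text, joins the two sets of logits by a path, and integrates the derivative of softmax along that path. This gives a recursion in both layer and position, which is solved by integrating powers of a shifted logarithm.

These steps can be avoided by clearing denominators. The output of a head at position $i$ is a fraction whose denominator is at least a constant times $i$. Multiply the difference of the two outputs by this denominator, and what remains is a plain sum over keys. Each prompt key contributes $O(1)$. If the previous layer's differences are at most $D/j$ at each position $j$, the $j$-th shared key contributes $O(D/j)$. So, on the first $t$ positions, a layer turns the bound $D/i$ into a bound of the same form, with $D$ replaced by $O\big(P+(1+\ln t)D\big)$. Starting from $D=0$ gives the theorem.

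\paragraph{Contributions.} The theorem is due to \citet{xiang2026}. We add two things.
\begin{enumerate}
  \item \textbf{A simpler proof at full strength.} It covers every $t\ge1$, prompts of unequal length, any number of heads and both block structures, and it gives the original constant. Its only lemma reads the constants off the weight matrices (Sections~\ref{sec:constants} and~\ref{sec:main}).
  \item \textbf{A wider scope.} The same bound holds under any attention penalty that does not decrease with distance (Section~\ref{sec:penalty}).
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{The closest proofs.} The only proof we know of the full statement is that of \citet[Section~4 and Appendix~A]{xiang2026}. We keep its setting and its constants, and Table~\ref{tab:compare} compares the two arguments step by step. Slightly earlier, \citet[Theorem~4.2 and Corollary~4.3]{qiao2026} obtained the same rate for token substitutions in a causal transformer. Their network has no normalisation layers, their two inputs have equal length, and their statement leaves the constant unspecified. Their argument, as they outline it, also bounds the attention weights and then propagates the profile $(\ln j)^{l-1}/j$, which changes at each layer. Here the profile is $1/j$ at every layer.

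\paragraph{Sensitivity of soft attention.} The observation that bounded logits give one token out of $n$ an influence $O(1/n)$ goes back to \citet[Lemma~5]{hahn2020}, for unmasked attention. \citet{pasten2025} point out that a causal mask obstructs this estimate, since early queries see few keys, and prove a qualitative continuity theorem for decoders. \citet{chowdhury2026} describes uniform causal attention exactly through powers of the Ces\`aro matrix.

\paragraph{Origin of the tools.} Both of our devices are classical. Identity~\eqref{eq:identity} is the usual expression for the error of a ratio estimator \citep{cochran1977}. For attention, \citet[proof of Proposition~2.4]{huan2026} use a quotient identity for the normalised weights, together with the Lipschitz bound for the exponential, to control one layer of a continuum model in $L^2$. Iterating an estimate in a weighted maximum norm is a standard method for Volterra equations \citep{bielecki1956}. Our observation is that the two devices fit together, the weight $i$ being supplied by the softmax denominator, and that they suffice for the whole theorem with its constant.

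\section{The conditional no-hair theorem}
\label{sec:theory}

\subsection{Setting and notation}
\label{sec:setting}

\paragraph{Notation.} We run one network on two prompts, each of length at most $P$, followed by a common continuation. Primes mark the second run. In each run the continuation tokens are numbered $1,2,\dots$, and the prompt tokens are numbered backwards as $0,-1,\dots$. Let $h_l(i)\in\mathbb R^d$ be the residual stream at position $i$ after $l$ blocks. The \emph{offset} is
\[
\delta_l(i)=\|h_l(i)-h'_l(i)\|\qquad(i\ge1).
\]
Vector norms are Euclidean and matrix norms are spectral. As in \citet{xiang2026}, absolute position embeddings are allowed only for prompts of equal length, so that $\delta_0\equiv0$ in all cases.

\paragraph{Architecture.} Let $\LN(h)=\sqrt d\,\Pi h/\|\Pi h\|$, where the orthogonal projection $\Pi$ subtracts the mean (LayerNorm) or is the identity (RMSNorm). Gains are absorbed into the weight matrices. With $y_j=\LN(h_{l-1}(j))$, a head of dimension $d_h$ in block $l$ has logits, values and output
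\begin{equation}\label{eq:head}
s_{ij}=\frac{\langle W_Qy_i,\,R_{j-i}W_Ky_j\rangle}{\sqrt{d_h}},\qquad
u_j=W_OW_Vy_j,\qquad
o_i=\frac{\sum_{j\le i}e^{s_{ij}}u_j}{\sum_{j\le i}e^{s_{ij}}}.
\end{equation}
The sums include the prompt. The orthogonal matrix $R_{j-i}$ is the full or partial rotary encoding, or the identity if there is none. It depends only on $j-i$, which justifies our numbering even when the prompts have different lengths. Heads may share matrices. The block returns
\[
h_l(i)=g(i)+M(z(i)),\qquad g(i)=h_{l-1}(i)+\sum_{\text{heads}}o_i,\qquad M(z)=W_2\,\sigma\big(W_1\LN(z)\big),
\]
where $\sigma$ is Lipschitz, $z=g$ in a sequential block, and $z=h_{l-1}$ in a parallel block.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
For some $r>0$, every vector $h$ to which a block applies $\LN$ in either run, apart from the embeddings $h_0(j)$, satisfies $\|\Pi h\|\ge r$.
\end{assumption}

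Of the embeddings we need only that $\LN$ is defined on them.

\subsection{Constants}
\label{sec:constants}

For a head $\eta$ put
\[
B_\eta=\frac{d\,\|W_Q\|\|W_K\|}{\sqrt{d_h}},\qquad V_\eta=\sqrt d\,\|W_OW_V\|,\qquad
\lambda_\eta=\frac{2B_\eta}{r},\qquad\rho_\eta=\frac{2V_\eta}{r},
\]
and let $\mu$ be the largest value of $2\sqrt d\,\mathrm{Lip}(\sigma)\|W_2\|\|W_1\|/r$ over the blocks. The following routine bounds are also the starting point of the original proof.

\begin{lemma}[Bounds from the weights]\label{lem:consts}
In both runs, $|s_{ij}|\le B_\eta$ and $\|u_j\|\le V_\eta$ at all positions. Under Assumption~\ref{ass:nondeg}, for $1\le j\le i$,
\begin{gather*}
\|u_j-u'_j\|\le\rho_\eta\,\delta_{l-1}(j),\qquad
|s_{ij}-s'_{ij}|\le\lambda_\eta\big(\delta_{l-1}(i)+\delta_{l-1}(j)\big),\\
\|M(z(i))-M(z'(i))\|\le\mu\,\|z(i)-z'(i)\|.
\end{gather*}
\end{lemma}
\begin{proof}
The logit is a bilinear form in $(y_i,y_j)$ of norm at most $B_\eta/d$, and the value is a linear map of $y_j$ of norm $V_\eta/\sqrt d$. As $\|y_j\|=\sqrt d$, the first two bounds follow. For $\|v\|,\|v'\|\ge r$,
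\[
\frac v{\|v\|}-\frac{v'}{\|v'\|}=\frac{v-v'}{\|v\|}+\frac{\|v'\|-\|v\|}{\|v\|}\,\frac{v'}{\|v'\|}
\]
has norm at most $2\|v-v'\|/r$. So at a continuation position, $\LN$ enlarges the difference between the runs by a factor of at most $2\sqrt d/r$. This holds for the embeddings too, where the difference is zero. The other three bounds follow, changing one argument at a time for the logit.
\end{proof}

If a map $Wy$ carries a bias $b$, the lemma holds by the same proof with $\sqrt d\,\|W\|+\|b\|$ in place of $\sqrt d\,\|W\|$ in $B_\eta$ and $V_\eta$. Below we use only the inequalities of the lemma, so any other constants that satisfy them serve equally well.

Let $B=\max_\eta B_\eta$. Sum $V_\eta$, $\rho_\eta$ and $\lambda_\eta V_\eta$ over the heads of a block, and let $V$, $\rho$ and $\Lambda$ be the largest such sums over the blocks. The constants of \citet{xiang2026}, who writes $\lambda V$ for $\Lambda$, are
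\[
K_1=(1+\mu)(1+2\Lambda),\qquad K_2=(1+\mu)e^{2B}(\rho+2\Lambda),\qquad K_3=3(1+\mu)e^{2B}V,
\]
with the smaller value $K_1=1+\mu+2\Lambda$ for parallel blocks. All we use about $K_1$ is that $K_1\ge1+\mu$.

\subsection{The theorem and its proof}
\label{sec:main}

\begin{theorem}[Conditional no-hair theorem]\label{thm:nohair}
Let Assumption~\ref{ass:nondeg} hold. Then for all $t\ge1$,
\[
\delta_L(t)\;\le\;C_L\,\frac{P\,(1+\ln t)^{L-1}}{t},\qquad C_L=K_3\sum_{m=0}^{L-1}(K_1+2K_2)^m .
\]
\end{theorem}

Since $1+\ln t\le L+\ln t$, this contains Theorem~1 of \citet{xiang2026}.

\begin{proof}
Fix $t$ and put
\[
H=\sum_{j=1}^t\frac1j,\qquad D_l=\max_{1\le i\le t}\,i\,\delta_l(i),
\]
so that $1\le H\le1+\ln t$ and $D_0=0$. We bound $D_l$ in terms of $D=D_{l-1}$.

Take a head $\eta$ of block $l$ and a query $1\le i\le t$. Write $o=o_i$, $w_j=e^{s_{ij}}$ and $Z=\sum_{j\le i}w_j$. Then
\begin{equation}\label{eq:identity}
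Z\,(o-o')=\sum_jw_j\,(u_j-o')-\sum_jw'_j\,(u'_j-o'),
\end{equation}
where each sum runs over the keys of its own run. Indeed, by \eqref{eq:head} the first sum equals the left side and the second is zero. By Lemma~\ref{lem:consts}, every weight is at most $e^B$, $Z\ge ie^{-B}$, and $\|o'\|\le V_\eta$.

\medskip\noindent\textbf{Prompt keys.} The keys $j\le0$ contribute
\[
\sum_{j\le0}w_ju_j-\sum_{j\le0}w'_ju'_j-\Big(\sum_{j\le0}w_j-\sum_{j\le0}w'_j\Big)o'
\]
to \eqref{eq:identity}. The total prompt weight of either run lies in $[0,e^BP]$, so each of these three vectors has norm at most $e^BV_\eta P$.

\medskip\noindent\textbf{Continuation keys.} A key $1\le j\le i$ occurs in both sums and contributes
\[
w_j\,(u_j-u'_j)+(w_j-w'_j)(u'_j-o').
\]
We have $|w_j-w'_j|\le e^B|s_{ij}-s'_{ij}|$. Since $j\le i$, both $\delta_{l-1}(j)$ and $\delta_{l-1}(i)$ are at most $D/j$. By Lemma~\ref{lem:consts}, the contribution therefore has norm at most $e^B(\rho_\eta+4\lambda_\eta V_\eta)D/j$. Adding up all keys and using $Z\ge ie^{-B}$ gives
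\begin{equation}\label{eq:onehead}
i\,\|o-o'\|\le e^{2B}\big(3V_\eta P+(\rho_\eta+4\lambda_\eta V_\eta)HD\big).
\end{equation}

\medskip\noindent\textbf{The whole block.} Each of $g(i)$ and $z(i)$ differs between the runs by at most $\delta_{l-1}(i)+\sum_{\text{heads}}\|o-o'\|$, so $\delta_l(i)$ is at most $1+\mu$ times this quantity. Multiply by $i$, insert \eqref{eq:onehead} and maximise over $i$:
\begin{equation}\label{eq:scalar}
D_l\le(1+\mu)\Big(D+e^{2B}\big(3VP+(\rho+4\Lambda)HD\big)\Big)\le(K_1+2K_2)H\,D_{l-1}+K_3P .
\end{equation}
Starting from $D_0=0$, we conclude that
\[
t\,\delta_L(t)\le D_L\le K_3P\sum_{m=0}^{L-1}(K_1+2K_2)^mH^m\le C_LP\,(1+\ln t)^{L-1}.\qedhere
\]
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.46\linewidth}p{0.27\linewidth}}
\toprule
Task & \citet{xiang2026} & This paper\\
\midrule
Factor $1/i$ & Dilution (Lemma~2), and again for conditioned and interpolated weights (Lemma~4) & $Z\ge ie^{-B}$\\[3pt]
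Unmatched prompts & Conditioning on the continuation, a four-term decomposition and a further split (Lemma~3) & Identity~\eqref{eq:identity}, read key by key\\[3pt]
Changed logits & Derivative of softmax, bounded in $\ell_1$ and integrated along a path (Lemma~4) & $|e^s-e^{s'}|\le e^B|s-s'|$\\[3pt]
Depth & Recursion in layer and position (Lemma~3) & Scalar recursion~\eqref{eq:scalar}\\[3pt]
Logarithms & Trial bound $(L+\ln i)^{l-1}/i$, its monotonicity, and an integral comparison for each power & $H\le1+\ln t$\\
\bottomrule
\end{tabular}
\caption{The two proofs, after the bounds from the weights that they share. Lemma numbers refer to \citet{xiang2026}.}
\label{tab:compare}
\end{table}

\begin{remark}[Why the constant survives]
Two of our steps are crude. Charging the offset of the query to every key costs at most a factor $2$ on $K_2$, and the original proof spends the same factor on comparing a sum with an integral. Using one harmonic sum $H$ at all positions gives up a factor $1/(L-1)!$ in the leading term, and the original constant does not retain that factor either.
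\end{remark}

\begin{remark}[Spread of the logits]
\citet[Remark~1]{xiang2026} notes that $e^{2B}$ may be replaced by $e^\Delta$ if the logits seen by each query lie in an interval of length $\Delta$. Our proof gives this too. For the given head and query, name the runs so that $Z\ge Z'$. Every weight of either run is then at most $e^\Delta Z/i$. Use this bound in place of $e^B$, noting that $|w_j-w'_j|\le\max(w_j,w'_j)\,|s_{ij}-s'_{ij}|$. Then $Z$ cancels, leaving \eqref{eq:onehead} with $e^\Delta$.
\end{remark}

\subsection{Distance penalties}
\label{sec:penalty}

The original theorem does not cover ALiBi \citep{press2022} or sliding windows. Both multiply $e^{s_{ij}}$ by a non-increasing function of $i-j$: an exponential for ALiBi, and an indicator for a window.

\begin{corollary}[Distance penalties]\label{cor:penalty}
Suppose that each head replaces $e^{s_{ij}}$ in \eqref{eq:head} by $\phi(i-j)\,e^{s_{ij}}$, where $\phi\ge0$ is non-increasing, satisfies $\phi(0)>0$, and may depend on the head. Then Theorem~\ref{thm:nohair} holds with the same $C_L$.
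\end{corollary}
\begin{proof}
For a given head and query $i$, rescale $\phi$ so that the numbers $\omega_j=\phi(i-j)$ satisfy $\omega_1+\dots+\omega_i=i$. This changes neither output. Apply \eqref{eq:identity} with $w_j=\omega_je^{s_{ij}}$ and $w'_j=\omega_je^{s'_{ij}}$. We still have $Z\ge ie^{-B}$. Since $\omega_j$ is non-decreasing in $j$, prompt keys have $\omega_j\le\omega_1\le1$, and their bound stands. The bound for a continuation key $j$ is multiplied by $\omega_j$. Expanding Chebyshev's inequality
\[
\sum_{j,k=1}^i(\omega_j-\omega_k)\Big(\frac1j-\frac1k\Big)\le0,
\]
in which no term is positive, gives $\sum_{j=1}^i\omega_j/j\le\sum_{j=1}^i1/j\le H$. So \eqref{eq:onehead} holds, and the rest of the proof is unchanged.
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

Each factor of the bound can be read off identity~\eqref{eq:identity}. The factor $1/t$ is the softmax denominator, and $P$ counts the keys that have no partner in the other run. Each logarithm is one harmonic sum over the keys that do have a partner. The first block contributes no such sum because its inputs agree, which leaves $L-1$ of them.

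The limitations of the theorem remain. Non-degeneracy is still a hypothesis, and $C_L$ can still be exponential in the depth and in the logit bound, so the result does not predict the decay exponents measured in trained networks. We have not revisited sharpness. The power $L-1$ is attained in the linear relay model of \citet[Proposition~1]{xiang2026} and, for networks without normalisation, by \citet[Theorem~4.4]{qiao2026}.

\end{document}
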